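# A Short Proof of the Finite-Sample Optimality of Matching with a Single Match

Claude

*Autonomous unpublished manuscript*

**Abstract.** Armstrong and Kolesár (2021) show that, when the regression function is Lipschitz with a large constant, matching with a single match is the optimal linear estimator of the average treatment effect, both for mean squared error and for confidence interval length. We give a short proof. It evaluates the bias of every competing estimator at one explicit function and applies the Cauchy–Schwarz inequality. It needs no duality theorem, no Lagrange multipliers and no results from minimax theory. We also obtain the exact set of Lipschitz constants for which matching is optimal. This set is empty when all matches are exact and the variances differ within a treatment group, so the original statement requires that one exception.

## 1 Introduction

A common way to estimate an average treatment effect under unconfoundedness is to impute each unit's missing outcome by the outcome of the closest unit in the other treatment group. In large samples this estimator has known drawbacks. Its bias can dominate its standard deviation, and it generally misses the semiparametric efficiency bound (Abadie and Imbens, 2006).

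Armstrong and Kolesár (2021, henceforth AK) show that it nonetheless has an exact optimality property. Fix the covariates and treatments, and assume only that the regression function is Lipschitz with constant $C$. Their Theorem 2.3 states that, for $C$ large enough, single-match matching minimizes both worst-case root mean squared error (RMSE) and confidence interval length among linear estimators.

Their proof has five stages. The theory of Donoho (1994) and Low (1995) reduces the problem to a family of optimization problems over functions, indexed by $\delta$. An interpolation theorem makes these problems finite-dimensional. A lemma removes redundant constraints. The Kuhn–Tucker conditions are then solved for small $\delta/C$. Finally, a supplementary argument, which passes through optimal one-sided intervals, bounds the optimal $\delta$ as $C$ grows.

In this paper, we replace these stages by a direct verification. We place a cone of slope $C$ at each observation, raise it in proportion to the observation's matching weight times its variance, and take the lower envelope within each treatment group. If the heights are small, the lowest cone above each unit still belongs to its match. Evaluating the bias at this envelope shows that any reduction in standard deviation must be paid for by a proportional increase in bias. The price grows linearly in $C$, so for large $C$ no reduction is worthwhile. Appendix A contains the whole argument.

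Several ingredients come from earlier work. The envelope of cones is the extension formula of McShane (1934). Pairing an estimator with a least favorable function proportional to its weights is the idea of Donoho (1994), and our Lemma A.1 is the elementary direction of his argument. The heights of the cones are suggested by the "effective distances" that AK derive from their first-order conditions. AK also linearize the performance criterion, though at the unknown optimum rather than at the matching estimator. Our contribution is to write the least favorable function down in advance and check it, which makes the optimization theory unnecessary.

The closest alternative approach is that of Kallus (2020; Theorem 3 of the arXiv version). He uses linear programming duality to show that nearest-neighbor matching is optimal among convex weights when the noise variance is zero. With positive noise, one must also show that the optimum reaches matching at a finite $C$. Such behavior is known for regularized linear programs (Mangasarian and Meyer, 1979), and our threshold is analogous to the one that González-Sanz and Nutz (2024) find for quadratic penalties. We use none of these results.

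Section 2 describes the model and states the theorem and its converse. Section 3 extends the argument to arbitrary $C$ and to regression-adjusted matching. The appendices contain the proofs. We do not revisit AK's path algorithm or their asymptotic results.

## 2 Setup and finite-sample results

### 2.1 Setup

The covariates $x_i\in\mathbb R^p$ and treatments $d_i\in\{0,1\}$, $i=1,\dots,n$, are fixed, and both treatment groups are nonempty. We observe $Y_i=f(x_i,d_i)+u_i$. The errors $u_i\sim N(0,\sigma_i^2)$ are independent, with known variances $\sigma_i^2=\sigma^2(x_i,d_i)>0$. The target is the conditional average treatment effect
$$
Lf=\frac1n\sum_{i=1}^n\,[f(x_i,1)-f(x_i,0)].
$$
For a given norm and a constant $C>0$, the function $f$ belongs to
$$
\mathcal F=\{f:\ |f(x,d)-f(\tilde x,d)|\le C\|x-\tilde x\|\ \text{ for all }x,\tilde x,d\}.
$$

### 2.2 Linear estimators

For $k\in\mathbb R^n$, the estimator $\sum_j k_jY_j$ has worst-case bias and standard deviation
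$$
B(k)=\sup_{f\in\mathcal F}\Big|Lf-\sum_j k_jf(x_j,d_j)\Big|,\qquad S(k)=\Big(\sum_j\sigma_j^2k_j^2\Big)^{1/2}.
$$
Since $\mathcal F$ contains every multiple of the function $(x,d)\mapsto d$, the bias is finite only if
$$
\sum_j d_jk_j=1.\tag{1}
$$
Let $\operatorname{cv}_\alpha(b)$ be the $1-\alpha$ quantile of $|N(b,1)|$. The worst-case RMSE, and the half-length of the fixed-length confidence interval (FLCI) centered at the estimator, both have the form
$$
R(k)=S(k)\,\rho\big(B(k)/S(k)\big),\tag{2}
$$
with $\rho(b)=\sqrt{1+b^2}$ and $\rho(b)=\operatorname{cv}_\alpha(b)$, respectively. We set $R(k)=\infty$ if $B(k)=\infty$. We take $0<\alpha\le1/2$, so that $R$ increases in both $B$ and $S$, as in AK. Remark 2.2 covers larger $\alpha$.

AK parametrize their optimal estimators as follows. For $\delta>0$, let $f_\delta$ solve
$$
\max_{f\in\mathcal F}\ Lf\quad\text{subject to}\quad\sum_j f(x_j,d_j)^2/\sigma_j^2\le\delta^2/4.\tag{3}
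$$
Let $k_\delta$ be the multiple of the vector $(f_\delta(x_j,d_j)/\sigma_j^2)_j$ that satisfies (1), and let $\hat L_\delta$ be the resulting estimator. Minimizing $R(k_\delta)$ over $\delta$ defines $\hat L_{\delta_{\rm RMSE}}$ and $\hat L_{\delta_{\rm FLCI}}$. Donoho (1994) shows that these are best among all linear estimators. Our proof does not use this fact, because it compares matching with every $k$ directly.

### 2.3 Optimality of matching under Lipschitz smoothness

Suppose each unit $i$ has exactly one closest unit in the other treatment group. Call that unit $m(i,1-d_i)$, and put $m(i,d_i)=i$. The matching estimator with a single match is
$$
\frac1n\sum_i\big(Y_{m(i,1)}-Y_{m(i,0)}\big)=\sum_j k_j^*Y_j,\qquad k_j^*=(2d_j-1)\frac{N_j}{n},\tag{4}
$$
where $N_j$ counts the pairs $(i,d)$ with $m(i,d)=j$. Define
$$
\bar r=\frac1n\sum_{i,d}\|x_i-x_{m(i,d)}\|,\qquad S_*=S(k^*),\qquad a_j=\sigma_j^2|k_j^*|.
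$$
Thus $\bar r$ is the average distance to a match, and $2a_j$ is the marginal cost in variance of putting more weight on unit $j$. Let $\kappa\ge0$ be the smallest constant such that
$$
a_m-a_j\le\kappa\,\big(\|x_i-x_j\|-\|x_i-x_m\|\big)\quad\text{for all }i,j,\text{ where }m=m(i,d_j).\tag{5}
$$
It measures how much variance can be saved, per unit of added distance, by changing a match. None of these quantities depends on $C$. Finally, put
$$
b_*=C\bar r/S_*,\qquad R_B=\rho'(b_*),\qquad R_S=\rho(b_*)-b_*\rho'(b_*).
$$
Here $R_B$ and $R_S$ are the partial derivatives of (2) at $(B,S)=(C\bar r,S_*)$.

**Theorem 2.1.** *Let each unit have exactly one closest match. Then $\kappa<\infty$. If*
$$
\kappa R_S\le C S_*R_B,\tag{6}
$$
*then $k^*$ is the unique minimizer of $R$ over $\mathbb R^n$, and $k^*=k_\delta$ for some $\delta>0$.*

*Unless $\bar r=0<\kappa$, condition (6) holds for all $C$ above a threshold determined by $\{x_i,d_i,\sigma_i^2\}_{i=1}^n$ and the criterion. For all sufficiently large $C$, both $\hat L_{\delta_{\rm RMSE}}$ and $\hat L_{\delta_{\rm FLCI}}$ then equal the matching estimator (4).*

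The second paragraph is AK's Theorem 2.3, apart from the case $\bar r=0<\kappa$. The next result shows that this case has to be excluded.

**Theorem 2.2.** *Let each unit have exactly one closest match. If (6) fails, then $R(k)<R(k^*)$ for some $k$. When $\bar r=0<\kappa$, this happens for every $C$.*

For RMSE we have $R_B/R_S=b_*$. Matching is therefore RMSE-optimal if and only if
$$
C^2\,\bar r\ \ge\ \kappa .
$$

**Remark 2.1 (Exactly paired samples).** If $\bar r=0$, the sample consists of treated–control pairs with identical covariates, and $a_j=2\sigma_j^2/n$. Then $\kappa>0$ exactly when the variances differ within a treatment group.

For example, take one pair at $x=0$ with variances $1$ and one pair at $x=1$ with variances $3$. Give the two within-pair differences the weights $\frac12+\varepsilon$ and $\frac12-\varepsilon$. The worst-case mean squared error is
$$
2-4\varepsilon+(8+4C^2)\varepsilon^2 .
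$$
Matching corresponds to $\varepsilon=0$, which is not the minimizer for any $C$. The argument in AK's Supplemental Appendix D.3 needs a positive lower bound on the derivative of the criterion with respect to bias, and here $R_B=0$. The exception has probability zero when the covariates are continuously distributed.

**Remark 2.2 (Low confidence levels).** For $\alpha>1/2$, interval length need not increase with the standard deviation. Under (6), matching is still the unique best member of the family $\{\hat L_\delta\}$; see Appendix B.3. The second paragraph of Theorem 2.1 thus holds for every $\alpha\in(0,1)$.

**Remark 2.3 (Effect on the treated).** In $L$, in the left side of (4), and in $\bar r$, replace the factor $1/n$ by weights $w(d_i)\ge0$ that sum to one. The proof of Theorem 2.1 is unchanged, with $N_j/n$ replaced by the total weight of the pairs $(i,d)$ matched to $j$. This covers the average effect on the treated.

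## 3 Extensions

The results in this section are not needed for Theorem 2.1. They show that the same verification recovers other conclusions that AK draw from first-order conditions.

### 3.1 Arbitrary Lipschitz constants

Call a nonnegative $n\times n$ matrix $W$ a *fractional matching* if $\sum_{j:d_j=d}W_{ij}=1$ for all $i$ and $d$. Its weights and average distance are
$$
k_j^W=\frac{2d_j-1}{n}\sum_iW_{ij},\qquad r(W)=\frac1n\sum_{i,j}W_{ij}\|x_i-x_j\|.
$$
Closest matches need not be unique here.

**Theorem 3.1.** *Fix $C,\delta>0$, and let $W$ minimize $Cr(W)+\frac\delta2S(k^W)$ over fractional matchings. Then $k_\delta=k^W$, this vector is the unique minimizer of $B+\frac\delta2S$, and $B(k_\delta)=Cr(W)$. The solution of (3) at the points $(x_i,d)$ is unchanged if the Lipschitz constraints are imposed only between sample points.*

*If $\sigma^2(x,d)$ does not depend on $x$, one may also require $W_{ii}=1$, and impose the constraints only between a treated and an untreated unit.*

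This includes the two reductions of (3) in AK's Theorem 2.2. The matching interpretation of $k_\delta$ is due to AK, and Kallus (2020) studies the corresponding variance-penalized matching problem.

### 3.2 Regression adjustment

Let $z$ consist of a constant and some of the covariates, with $\sum_{j:d_j=d}z_jz_j'$ invertible for each $d$. AK also consider the class
$$
\mathcal F_z=\Big\{z'\theta_d+f(x,d):\ f\in\mathcal F,\ \ \sum_{j:d_j=d}z_jf(x_j,d)/\sigma_j^2=0\text{ for }d=0,1\Big\},
$$
with $\theta_0,\theta_1$ unrestricted. Let $\hat\theta_d$ be the coefficient from regressing $Y_j$ on $z_j$ in group $d$, with weights $\sigma_j^{-2}$. The regression-adjusted matching estimator (Rubin, 1979) is
$$
\sum_j\tilde k_jY_j=\sum_jk_j^*\,(Y_j-z_j'\hat\theta_{d_j})+\frac1n\sum_iz_i'(\hat\theta_1-\hat\theta_0).
$$

**Theorem 3.2.** *Let each unit have exactly one closest match, and replace $\mathcal F$ by $\mathcal F_z$ in Section 2.2. Then $k_\delta=\tilde k$ whenever $C/\delta$ is large enough. If $\bar r>0$, then $\tilde k$ is the unique minimizer of $R$ for all sufficiently large $C$.*

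The first assertion is AK's Theorem A.5.

## Appendix A Proof of Theorem 2.1

**Lemma A.1.** *Let $B(k^\circ)\le\bar B<\infty$, and write $S_\circ=S(k^\circ)$. Suppose that some $t>0$ and $g\in\mathcal F$ satisfy*
$$
g(x_j,d_j)=t\sigma_j^2k_j^\circ\ \text{ for all }j,\qquad Lg=\bar B+tS_\circ^2.
$$
*Put $\lambda=tS_\circ$. Then $B(k^\circ)=\bar B$, the vector $k^\circ$ is the unique minimizer of $B+\lambda S$, and $k^\circ=k_\delta$ for $\delta=2\lambda$.*

*Proof.* For any $k$, evaluating the bias at $g$ and applying Cauchy–Schwarz gives
$$
B(k)\ \ge\ Lg-t\sum_j\sigma_j^2k_j^\circ k_j\ \ge\ \bar B+\lambda S_\circ-\lambda S(k).
$$
Hence $B(k^\circ)=\bar B$, and $k^\circ$ minimizes $B+\lambda S$. Any other minimizer has finite bias and is proportional to $k^\circ$, so it equals $k^\circ$ by (1).

When $\delta=2\lambda$, the function $g$ is feasible in (3), and every feasible $f$ satisfies
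$$
Lf\ \le\ \bar B+\sum_jk_j^\circ f(x_j,d_j)\ \le\ \bar B+\lambda S_\circ=Lg.\tag{7}
$$
So $g$ solves (3). Every solution attains equality in the Cauchy–Schwarz step of (7), which forces $f(x_j,d_j)=t\sigma_j^2k_j^\circ$. Thus $k_\delta=k^\circ$. ∎

*Proof of Theorem 2.1.*

**Step 1: $\kappa$ is finite.** The difference of distances in (5) is nonnegative, so it suffices to check that $a_m=a_j$ when it vanishes. For $j\ne m$, uniqueness of matches implies that it vanishes only if $m=i$ and $(x_j,d_j)=(x_i,d_i)$. Neither of two such units is anyone's unique closest match, so $N_i=N_j=1$. Their variances also agree, so $a_i=a_j$.

**Step 2: a least favorable function.** By (4),
$$
Lf-\sum_jk_j^*f(x_j,d_j)=\frac1n\sum_{i,d}(2d-1)\big[f(x_i,d)-f(x_{m(i,d)},d)\big],
$$
so $B(k^*)\le C\bar r$. For $t>0$ with $t\kappa\le C$, define
$$
h(x,d)=\min_{j:\,d_j=d}\big\{C\|x-x_j\|+ta_j\big\},\qquad g(x,d)=(2d-1)\,h(x,d).\tag{8}
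$$
A minimum of $C$-Lipschitz functions is $C$-Lipschitz, so $g\in\mathcal F$. By (5) and $t\kappa\le C$, the minimum at $(x_i,d)$ is attained by $j=m(i,d)$. Therefore $g(x_j,d_j)=(2d_j-1)ta_j=t\sigma_j^2k_j^*$, and
$$
Lg=\frac1n\sum_{i,d}h(x_i,d)=C\bar r+t\sum_j\frac{N_j}{n}a_j=C\bar r+tS_*^2 .
$$
Lemma A.1 now gives $B(k^*)=C\bar r$, and shows that
$$
k^*=k_{2\lambda}\text{ uniquely minimizes }B+\lambda S\quad\text{whenever }\lambda>0\text{ and }\lambda\kappa\le CS_*.\tag{9}
$$

**Step 3: the two criteria.** Both choices of $\rho$ have the following properties on $[0,\infty)$: $\rho(b)>b$, and $\rho'$ increases strictly from $\rho'(0)=0$. This is clear for $\sqrt{1+b^2}$. The critical value $c=\operatorname{cv}_\alpha(b)>0$ solves $\Phi(c-b)+\Phi(c+b)=2-\alpha$, where $\Phi$ is the standard normal distribution function, with density $\phi$. Hence $\Phi(c-b)>1-\alpha\ge\frac12$, so $c>b$. Implicit differentiation gives
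$$
c'=\frac{\phi(c-b)-\phi(c+b)}{\phi(c-b)+\phi(c+b)}=\tanh(bc).
$$
So $c$ is nondecreasing, and therefore $c'$ increases strictly from zero.

It follows that $0\le\rho'\le1$ and that $\rho$ lies above its tangent at $b_*$, namely $\rho(b)\ge R_S+R_Bb$. In particular, $0<R_S\le\rho(0)$. For every $k$ with finite bias, the tangent inequality gives
$$
R(k)\ \ge\ R_B\,B(k)+R_S\,S(k),\qquad\text{with equality at }k=k^*.\tag{10}
$$

Suppose $\bar r>0$, so that $R_B>0$. Condition (6) says that (9) applies with $\lambda=R_S/R_B$. By (10), $k^*$ is then the unique minimizer of $R$. Moreover, (6) holds once
$$
C\ \ge\ \max\Big\{\frac{S_*}{\bar r},\ \frac{\kappa\,\rho(0)}{S_*\,\rho'(1)}\Big\},
$$
since then $R_B\ge\rho'(1)$, while $R_S\le\rho(0)$.

Suppose $\bar r=0$. Then $R_B=0$, so (6) is equivalent to $\kappa=0$, in which case (9) holds for all $\lambda>0$. Letting $\lambda\to\infty$ gives $S(k)\ge S_*$ whenever $B(k)<\infty$. Hence $R(k)\ge\rho(0)S_*=R(k^*)$. Equality requires $B(k)=0$ and $S(k)=S_*$, so that $k=k^*$ by (9). ∎

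## Appendix B Additional proofs and details

For any fractional matching $W$,
$$
Lf-\sum_jk_j^Wf(x_j,d_j)=\frac1n\sum_{i,j}W_{ij}(2d_j-1)\big[f(x_i,d_j)-f(x_j,d_j)\big].\tag{11}
$$
Consequently $B(k^W)\le Cr(W)$.

### B.1 Proof of Theorem 2.2

If (6) fails, then $\kappa>0$. By minimality of $\kappa$, some pair $i,j$ attains equality in (5) with $\Delta=\|x_i-x_j\|-\|x_i-x_m\|>0$. In the $i$th summand of (4), replace $Y_m$ by $(1-\varepsilon)Y_m+\varepsilon Y_j$, where $0<\varepsilon<1$. By (11) and direct expansion, the new weights $k$ satisfy
$$
B(k)\le C\bar r+\frac{\varepsilon C\Delta}{n},\qquad S(k)^2=S_*^2-\frac{2\varepsilon\kappa\Delta}{n}+O(\varepsilon^2).
$$
The criterion (2) is increasing in $B$ and continuously differentiable in $(B,S)$. Hence
$$
R(k)\le R(k^*)+\frac{\varepsilon\Delta}{nS_*}\big(CS_*R_B-\kappa R_S\big)+o(\varepsilon),
$$
which is less than $R(k^*)$ for small $\varepsilon$. If $\bar r=0<\kappa$, then $R_B=0<\kappa R_S$, so (6) fails for every $C$. ∎

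AK require units with the same $(x_j,d_j)$ to have the same weight. This does not affect the conclusion, since averaging the weights of such units preserves $B$ and does not increase $S$.

### B.2 Proof of Theorem 3.1

A minimizer $W$ exists by compactness. Put $a_j=\sigma_j^2|k_j^W|$ and $t=\delta/(2S(k^W))$, and define $h$ and $g$ by (8). The derivative of the objective with respect to $W_{ij}$ is $(C\|x_i-x_j\|+ta_j)/n$. Moving mass within row $i$ between units of the same group cannot lower the objective, so
$$
W_{ij}>0\quad\Longrightarrow\quad h(x_i,d_j)=C\|x_i-x_j\|+ta_j.\tag{12}
$$
Multiplying by $W_{ij}/n$ and summing gives $Lg=Cr(W)+tS(k^W)^2$.

Next, $0\le h(x_j,d_j)\le ta_j$ by (8). If $a_j>0$, then $W_{ij}>0$ for some $i$, and
$$
h(x_j,d_j)\ge h(x_i,d_j)-C\|x_i-x_j\|=ta_j.\tag{13}
$$
Thus $g(x_j,d_j)=t\sigma_j^2k_j^W$ for all $j$. Lemma A.1, with $\bar B=Cr(W)$ and $\lambda=\delta/2$, gives the claims about $k_\delta$.

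By (11), inequality (7) uses only the Lipschitz constraints between units $i,j$ with $W_{ij}>0$. So $g$ also solves any relaxation of (3) that keeps those constraints, and every solution of the relaxation attains equality throughout (7). Equality in the second step determines each $f(x_j,d_j)$. Equality in the first step determines $f(x_i,d_j)-f(x_j,d_j)$ whenever $W_{ij}>0$. Every solution therefore agrees with $g$ at all points $(x_i,d)$.

Finally, let the variance be constant within each group, and minimize only over $W$ with $W_{ii}=1$. Then (12) holds for $d_i\ne d_j$, as before. If $W_{ij}>0$ for some $i$ in the other group, (13) gives $h(x_j,d_j)=ta_j$. Otherwise $a_j=\sigma_j^2/n$ is the smallest value in its group, and (8) gives the same equality. Hence (12) also holds on the diagonal, and the preceding argument applies. Every positive off-diagonal entry of this $W$ joins a treated and an untreated unit. ∎

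### B.3 Details for Remark 2.2

Appendix A uses $\alpha\le1/2$ only to ensure that $R_S>0$. Suppose instead that $R_S\le0$, which forces $b_*>0$ and $R_B>0$.

Letting $\lambda\downarrow0$ in (9) shows that $k^*$ minimizes $B$. By Theorem 3.1, $k_\delta$ minimizes $B+\frac\delta2S$, so $S(k_\delta)\le S_*$. If $k_\delta\ne k^*$, the uniqueness in (9) then implies $B(k_\delta)>B(k^*)$. Now (10) gives $R(k_\delta)>R(k^*)$. ∎

### B.4 Proof of Theorem 3.2

By the least squares formula, $\sigma_j^2\tilde k_j=(2d_j-1)a_j+z_j'\gamma_{d_j}$ for some $\gamma_0,\gamma_1$, where $a_j=\sigma_j^2|k_j^*|$. Under $z'\theta_d+f(x,d)\in\mathcal F_z$, the orthogonality condition gives $E\hat\theta_d=\theta_d$. The bias of $\tilde k$ at this function thus equals the bias of $k^*$ at $f$, and so $B(\tilde k)\le C\bar r$.

Let $\tilde a_j$ be the residuals from regressing $a_j$ on $z_j$ within each group, with weights $\sigma_j^{-2}$. Define $\tilde\kappa$ and $\tilde g$ by (5) and (8), with $\tilde a$ in place of $a$. Units with the same $(x_j,d_j)$ have the same residual, so $\tilde\kappa<\infty$ as in Step 1.

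For $t>0$ with $t\tilde\kappa\le C$, the minimum in (8) at $(x_i,d)$ is again attained by $m(i,d)$. Therefore
$$
\tilde g(x_j,d_j)=(2d_j-1)\,t\,\tilde a_j,\qquad L\tilde g-\sum_jk_j^*\,\tilde g(x_j,d_j)=C\bar r.
$$
The first identity shows that $\tilde g$ satisfies the orthogonality condition. It also shows that $t\sigma_j^2\tilde k_j-\tilde g(x_j,d_j)=z_j'\theta_{d_j}$ for some $\theta_0,\theta_1$. The function $g=\tilde g+z'\theta_d$ therefore lies in $\mathcal F_z$ and has $g(x_j,d_j)=t\sigma_j^2\tilde k_j$. By the second identity and the equality of biases above, $Lg=C\bar r+tS(\tilde k)^2$.

Since $z$ includes a constant, (1) remains necessary for finite bias, so Lemma A.1 holds for $\mathcal F_z$. It yields (9) with $\tilde k$, $\tilde\kappa$ and $S(\tilde k)$ in place of $k^*$, $\kappa$ and $S_*$. This proves the first assertion, and Step 3 gives the second. ∎
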